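\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\Sf}{\mathrm{Sf}}
\newcommand{\Se}{\mathrm{Se}}

\title{Exact Existence Conditions for Explicit Port-Hamiltonian Models of Multi-Bond Graphs with Convex Storages}
\author{Claude}
\date{Autonomous unpublished manuscript}

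\begin{document}
\maketitle

\begin{abstract}
Pfeifer et al.\ gave a sufficient condition and a weaker necessary condition for a multi-bond graph to have an explicit port-Hamiltonian model. We close the gap between the two for smooth, radially unbounded storage functions with positive definite Hessian. Resistors are linear in their port variables. Storages may be dependent, and the junction structure and the resistors may be modulated by all states. Three conditions, none of which involves the storage function, are necessary and sufficient for a model to exist for all such storage functions and to depend smoothly on their parameters. The decisive condition is differential. If the storages may be coupled arbitrarily, it says that the directions in which dependent storages redistribute their contents persist along straight lines. Under the three conditions we construct a global model on a vector space, with a strictly convex Hamiltonian.
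\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Motivation:}
Control design for port-Hamiltonian systems (PHSs) usually needs an explicit input-state-output model, whereas a bond graph delivers differential-algebraic equations. Pfeifer et al.\ \cite[Theorem~3.1]{source} pass from these equations to an explicit PHS under conditions that do not involve the storage function. One test therefore serves for all storage laws. Their sufficient condition excludes dependent storages and storages determined by sources. Their necessary condition excludes only dependent sources. The bond graphs in between, which include rigidly coupled inertias and rolling constraints, are left in \cite{source} for future work.

\textbf{Related literature:}
Implicit port-Hamiltonian models of bond graphs go back to \cite{golo}, and explicit models for a class of causal bond graphs to \cite{donaire}. The closest sequel to \cite{source} is \cite{dependent}; see also \cite{thesis}. Under additional hypotheses, it eliminates dependent storages and keeps the independent ones as the state. For networks described by weighted incidence matrices, Guiver \cite{guiver} recently obtained necessary and sufficient rank conditions for an explicit PHS that retains all storage states.

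A second line of work starts from an implicit PHS. A Dirac structure terminated by linear resistors is a maximal monotone subspace \cite{camlibel,revisited}, and nonlinear differential-algebraic representations are compared in \cite{mvds}. Effort constraints of constant rank can be eliminated if a certain matrix of second Lie derivatives of the Hamiltonian is invertible \cite{dalsmo}. This holds for constant constraints with a positive definite Hessian and for nonholonomic mechanical systems \cite{nonholonomic,overview}. In general, however, the hypothesis mixes the storage function with the modulation, and the resulting model lives on a constraint manifold. We know of no earlier characterisation of the modulated structures for which the elimination succeeds for all convex storage laws.

\textbf{Contributions:}
For linear resistors and for smooth, radially unbounded storage functions with positive definite Hessian, we give
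(i) a necessary and sufficient condition for explicit PHSs to exist for all such storage functions, smoothly in their parameters;
(ii) a construction of these PHSs on a whole vector space, including cases in which no subset of the storages can serve as the state; and
(iii) storage functions for which no such PHS exists when the data are regular and the condition fails.
The normal form and the local elimination that we use are known in substance, and we credit them where they appear.

\textbf{Paper organisation:}
Section~\ref{sec:problem} fixes the problem. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:practical} turns it into a modelling procedure, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Two standard tools are stated in Appendix~\ref{app}.

\textbf{Notation:}
Smooth means $C^\infty$. An embedding is a smooth immersion that is a homeomorphism onto its image. We write $(a,b)$ for stacked column vectors and $(A~B)$ for matrices placed side by side. The Euclidean norm is $|\cdot|$, the Moore--Penrose inverse of $A$ is $A^+$, and the Jacobian of $g$ is $g'$. The derivative in the direction of a fixed vector $a$ is $\partial_a$.

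\section{Problem definition}\label{sec:problem}

We consider the multi-bond graphs of \cite{source}, with $n$ scalar storage ports, $r$ scalar resistor ports and $p$ scalar source ports. The storage state is $x\in\R^n$. As in \cite[Property~2.5]{source}, the input is $u=(f_\Sf,e_\Se)$ and the output is $y=(e_\Sf,f_\Se)$.

\begin{assum}\label{ass}
Transformers, gyrators and resistors are modulated by $x$ only. The resistors obey $f_\rR=D(x)e_\rR$ with $D(x)+D(x)^\top\succeq0$.
\end{assum}

At each $x$, the junction structure is a composition of Dirac structures and hence a Dirac structure \cite{overview}. This remains true if transformer or gyrator ratios are singular. We take its kernel representation, with the column blocks $F_\alpha,E_\alpha$ of \cite[Theorem~3.1(i)]{source}, and put
\[
X=(F_\rC~E_\Sf~F_\Se),\qquad Y=(E_\rC~F_\Sf~E_\Se),\qquad v=(e_\rC,u),\qquad w=(-f_\rC,y).
\]
The junction structure then reads $Xw+Yv-F_\rR f_\rR+E_\rR e_\rR=0$. The matrices have $n+p+r$ rows and satisfy
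\begin{equation}\label{eq:dirac}
XY^\top+YX^\top+F_\rR E_\rR^\top+E_\rR F_\rR^\top=0,\qquad \rank(X~Y~F_\rR~E_\rR)=n+p+r .
\end{equation}
We use no other property of the junction structure. Let $Z=E_\rR-F_\rR D$, and let $H$ be the storage function. The \emph{bond graph equations} are
\begin{equation}\label{eq:bg}
X(x)w+Y(x)v\in\im Z(x),\qquad v=(\nabla H(x),u),\qquad w=(-\dot x,y).
\end{equation}
A state $x$ is \emph{consistent} if \eqref{eq:bg} holds for some vectors $\dot x,u,y$. The set of consistent states is denoted by $\C$. A \emph{trajectory} is a solution of \eqref{eq:bg} on an open time interval, with $x$ of class $C^1$ and $u,y$ continuous.

We fix a partition $x=(x_1,\dots,x_\nu)$ into blocks that store energy separately. The blocks may be the individual C-type elements or groups of them. The choice $\nu=1$ allows arbitrary coupling, as does the storage law in \cite[Theorem~3.1]{source}. Let $\Q$ be the set of symmetric positive definite matrices that are block diagonal for this partition.

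\begin{defn}
A storage function $H(x)=\sum_{i=1}^\nu H_i(x_i)\ge0$ is \emph{admissible} if it is smooth and radially unbounded and $\nabla^2H\succ0$ everywhere. It is \emph{quadratic} if $H(x)=\frac12(x-c)^\top Q(x-c)$ with $Q\in\Q$ and a rest state $c\in\R^n$.
\end{defn}

An \emph{explicit PHS} on $\R^m$ with Hamiltonian $h\ge0$ is a system
\begin{equation}\label{eq:phs}
\begin{pmatrix}-\dot z\\ y\end{pmatrix}=\widetilde K(z)\begin{pmatrix}\nabla h(z)\\ u\end{pmatrix},\qquad \widetilde K+\widetilde K^\top\succeq0 .
\end{equation}
The usual form $\dot z=(J-R)\nabla h+(G-P)u$, $y=(G+P)^\top\nabla h+(M+S)u$ is obtained from
\begin{equation}\label{eq:split}
\tfrac12(\widetilde K-\widetilde K^\top)=\begin{pmatrix}-J&-G\\ G^\top&M\end{pmatrix},\qquad
\tfrac12(\widetilde K+\widetilde K^\top)=\begin{pmatrix}R&P\\ P^\top&S\end{pmatrix}.
\end{equation}

\begin{defn}\label{def:form}
An \emph{explicit formulation} for $H$ consists of an embedding $\varphi\colon\R^m\to\R^n$ with image $\C$ and a PHS \eqref{eq:phs} with smooth $\widetilde K$ and $h=H\circ\varphi$. We require that, for all vectors $z,\dot z,u,y$, equation \eqref{eq:phs} is equivalent to \eqref{eq:bg} with $x=\varphi(z)$ and $\dot x=\varphi'(z)\dot z$.

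A family of storage functions $H_\theta$, $\theta\in\R^d$, is \emph{smooth} if $H_\theta(x)$ is smooth in $(x,\theta)$. A family of explicit formulations on a common space $\R^m$ is \emph{smooth} if $\widetilde K_\theta(z)$ is smooth in $(z,\theta)$ and $(z,\theta)\mapsto(\varphi_\theta(z),\theta)$ is an embedding.
\end{defn}

The models of \cite{source} correspond to $\varphi=\mathrm{id}$. For a stronger non-existence statement we also use a much weaker notion, which asks for no energy structure and does not require every consistent state to be represented.

\begin{defn}
A \emph{continuous state-space model} is a system $\dot z=\chi(z,u)$, $x=\varphi(z)$, $y=\psi(z,u)$ on some $\R^m$, with continuous maps $\chi,\varphi,\psi$, whose solutions for continuous inputs generate exactly the trajectories of the bond graph.
\end{defn}

\begin{prob}
Determine the bond graphs that have an explicit formulation for every admissible storage function, smoothly in its parameters, and construct this formulation.
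\end{prob}

\section{Main theoretical result}\label{sec:main}

The theorem uses the following objects, which depend on $x$ but not on $H$:
\begin{equation}\label{eq:K}
\Omega=I-ZZ^+,\qquad B=\Omega X,\qquad \hN=\ker B,\qquad K=-B^+\Omega YB^+B .
\end{equation}
The space $\hN(x)\subset\R^{n+p}$ consists of the values of $w$ that are possible when all storage efforts and all inputs vanish. The first two conditions are:
\begin{itemize}
\item[(C1)] $K(x)$ and the orthogonal projector onto $\hN(x)$ are smooth on $\R^n$.
\item[(C2)] $\rank(X~Z)=p+\rank(F_\rC~Z)$ at every $x$.
\end{itemize}
Condition (C2) says that $\dim\ker B=\dim\ker\Omega F_\rC$. Equivalently, $\hN(x)=\N(x)\times\{0\}$ for a subspace $\N(x)\subset\R^n$. Let $\Pi(x)$ be the orthogonal projector onto $\N(x)$. Under (C1) and (C2), $\Pi$ is smooth and so has a constant rank $k$. The third condition is then:
\begin{itemize}
\item[(C3)] For every $x$ and every non-zero $a\in\N(x)$ there is a vector $b\in\N(x)$ such that
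\[
(\partial_a\Pi)(x)\,b=0,\qquad a^\top b>0,\qquad b_i\in\R_{\ge0}\,a_i\ \text{ for each block with }a_i\ne0 .
\]
\end{itemize}

Part (i) of the theorem gives a normal form, part (ii) the construction, part (iii) the obstructions, and part (iv) the resulting criterion.

\begin{thm}\label{thm:main}
Consider a bond graph that satisfies Assumption~\ref{ass}.

\textup{(i)} At every $x$ we have $K+K^\top\succeq0$, and \eqref{eq:bg} is equivalent to
\begin{equation}\label{eq:nf}
v\perp\hN(x),\qquad w-K(x)v\in\hN(x).
\end{equation}
For any differentiable $H\ge0$, the equations \eqref{eq:bg} are equivalent to a PHS with state $x$ and Hamiltonian $H$, with no regularity required of its matrices, if and only if $\rank(X~Z)=n+p+\rank Z$ at every $x$.

\textup{(ii)} Let \textup{(C1)--(C3)} hold. Then every admissible $H$ has an explicit formulation on $\R^{n-k}$. If the columns of $W$ are an orthonormal basis of $\N(0)^\perp$, its Hamiltonian can be taken as
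\begin{equation}\label{eq:h}
h(z)=\min\{H(x)\mid W^\top x=z\}.
\end{equation}
This function is smooth and radially unbounded, and $\nabla^2h\succ0$. With $T=\varphi'(z)$, and with $\Pi$ and $K$ evaluated at $\varphi(z)$, the matrix of the PHS is
\begin{equation}\label{eq:Kred}
\widetilde K=\Lambda K\Lambda^\top,\qquad \Lambda=\blkdiag(L,I_p),\qquad L=\bigl(T^\top(I-\Pi)T\bigr)^{-1}T^\top(I-\Pi).
\end{equation}

\textup{(iii)} Let \textup{(C1)} hold, and let \textup{(C2)} or \textup{(C3)} fail. Then some quadratic $H$ has no explicit formulation. If $\nu=1$, then some admissible polynomial $H$ of degree at most four has no continuous state-space model of any dimension.

\textup{(iv)} The following statements are equivalent, without any rank or regularity hypothesis on the bond graph:
\begin{itemize}
\item[\textup{(a)}] Every smooth family of admissible storage functions has a smooth family of explicit formulations.
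\item[\textup{(b)}] Conditions \textup{(C1)--(C3)} hold.
\end{itemize}
If \textup{(C1)} holds, both are also equivalent to the existence of an explicit formulation for each admissible $H$ separately.
\end{thm}

By part (i), the sufficient condition of \cite{source} implies $\hN=\{0\}$. In that case (C2) holds and (C3) is empty. The necessary condition of \cite{source}, $\rank(E_\Sf~F_\Se)=p$, follows from (C2) and is strictly weaker. An effort source across a capacitor satisfies it and violates (C2).

Condition (C1) is a regularity condition. It holds if $X,Y,Z$ are smooth and the ranks of $Z$ and $(X~Z)$ are constant, because the pseudo-inverse is smooth on matrices of fixed rank. Condition (C2) excludes dependent sources and storages determined by sources.

Condition (C3) has no counterpart in \cite{source}. It holds with $b=a$ whenever $\N$ does not vary in its own directions, as when dependent inertias are coupled through transformers modulated by positions. For an unmodulated bond graph, (C1) and (C3) are automatic, and (C2) decides existence for each single admissible $H$ (see Lemma~\ref{lem:C2}).

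\begin{rem}\label{rem:straight}
For $\nu=1$, condition (C3) says that $(\partial_a\Pi)(x)a=0$ for all $a\in\N(x)$. This is equivalent to
\begin{equation}\label{eq:straight}
a\in\N(x)\quad\Longrightarrow\quad a\in\N(x+ta)\ \text{ for all }t\in\R .
\end{equation}
Indeed, \eqref{eq:straight} gives (C3) by differentiating $\Pi(x+ta)a=a$. Conversely, put $\rho(t)=a-\Pi(x+ta)a$. The bilinear map $(a',b')\mapsto(\partial_{a'}\Pi)(x+ta)b'$ equals $-\dot\rho$ at $(a,a)$ and vanishes at $(a-\rho,a-\rho)$. Hence $|\dot\rho|\le\mathrm{const}\cdot|\rho|$ on bounded intervals, and $\rho\equiv0$.

Property \eqref{eq:straight} is geodesic invariance for the flat connection. That notion and its infinitesimal test are studied by Lewis \cite{lewis}. For $\nu>1$, (C3) can hold without \eqref{eq:straight}; see Section~\ref{sec:example}.
\end{rem}

\begin{rem}
The state $z$ cannot in general be a subset of the storage states. Take the knife-edge constraint $\N(x)=\R\,(0,\cos x_1,\sin x_1)$ in $\R^3$, which satisfies (C3), and $H=\frac12|x|^2$. Then $\C$ is a helicoid, and its projection to each coordinate plane fails to be injective. Part (ii) still gives a global model.

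Some restriction on $H$ is also unavoidable when $k>0$. For $H=0$, the equations \eqref{eq:nf} leave $\dot x$ undetermined along $\N(x)$.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Sections~\ref{sec:nf} to~\ref{sec:exact} prove parts (i) to (iv) in turn.

\subsection{Normal form of the bond graph equations}\label{sec:nf}

The first lemma is the maximal monotonicity known from \cite{camlibel,revisited}. We include a proof because $D$ need not be symmetric. Throughout this subsection $x$ is fixed.

\begin{lem}\label{lem:mono}
The space $\mathcal M=\{(v,w)\mid Xw+Yv\in\im Z\}$ has dimension $n+p$, and $v^\top w\ge0$ on $\mathcal M$.
\end{lem}

\begin{proof}
By \eqref{eq:dirac}, the map
\[
\lambda\mapsto(w,v,-f_\rR,e_\rR)=(Y^\top\lambda,X^\top\lambda,E_\rR^\top\lambda,F_\rR^\top\lambda)
\]
is an isomorphism onto the solution space of the junction structure, and $v^\top w=e_\rR^\top f_\rR$ on that space. Inserting $f_\rR=De_\rR$ gives the inequality.

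The kernel of $Z$ corresponds to the solutions with $v=w=0$ and $f_\rR=De_\rR$. The left kernel of $(X~Y~Z)$ corresponds to those with $v=w=0$ and $f_\rR=-D^\top e_\rR$. In both cases $e_\rR^\top De_\rR=0$, so $(D+D^\top)e_\rR=0$ and the two sets coincide. Therefore $\rank(X~Y~Z)=n+p+\rank Z$, which means that $\Omega(X~Y)$ has rank $n+p$. Hence $\dim\mathcal M=n+p$.
\end{proof}

We have $\hN=\{w\mid(0,w)\in\mathcal M\}$. If $(v,w)\in\mathcal M$ and $w_0\in\hN$, then $v^\top(w+tw_0)\ge0$ for all real $t$, so $v\perp\hN$. The projection of $\mathcal M$ to the $v$-component has dimension $n+p-\dim\hN$ and therefore equals $\hN^\perp$.

The matrix $B^+B$ is the orthogonal projector onto $\hN^\perp$. For $v\in\hN^\perp$, the solutions of $Bw=-\Omega Yv$ thus form the coset $Kv+\hN$. This proves \eqref{eq:nf}. The matrix $K$ vanishes on $\hN$ and maps into $\hN^\perp$, so Lemma~\ref{lem:mono} gives $K+K^\top\succeq0$.

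The rank condition in (i) says that $\hN=\{0\}$. If it holds everywhere, \eqref{eq:nf} is a PHS with $\widetilde K=K$. If it fails at $x$, then for a given $u$ there is either no $w$ or more than one, which is impossible in a PHS with state $x$. This proves part (i).

\subsection{Construction of a global explicit formulation}\label{sec:constr}

In this subsection (C1) and (C2) hold. By \eqref{eq:nf},
\[
\C=\{x\mid g(x)=0\},\qquad g=\Pi\,\nabla H .
\]
For $Q\in\Q$ and $\eta\in\R^n$, define $n\times n$ matrices by
\begin{equation}\label{eq:Gamma}
\Gamma(x,Q,\eta)\,a=\Pi(x)\bigl(Qa+(\partial_a\Pi)(x)\,\eta\bigr),\qquad \Delta=\Gamma\Pi+I-\Pi .
\end{equation}
The matrix $\Delta$ maps $\N$ into itself, where it agrees with $\Gamma$, and it is the identity on $\N^\perp$. Differentiating $\Pi^2=\Pi$ gives
\begin{equation}\label{eq:PPP}
\Pi(\partial_a\Pi)\Pi=0,
\end{equation}
so only the component of $\eta$ in $\N^\perp$ matters. When $H$ is given, $\Gamma(x)$ and $\Delta(x)$ denote the values at $Q=\nabla^2H(x)$ and $\eta=\nabla H(x)$. Then $\Gamma=\Pi g'$.

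Invertibility of $\Delta$ on $\C$ is the classical hypothesis of \cite{dalsmo}. We first determine when $\Delta$ is invertible for all $Q$ and $\eta$.

\begin{lem}\label{lem:alt}
Condition \textup{(C3)} holds if and only if $\Delta(x,Q,\eta)$ is invertible for all $x,\eta\in\R^n$ and all $Q\in\Q$.
\end{lem}

\begin{proof}
The matrix $\Delta$ is singular exactly when $\Gamma a=0$ for some non-zero $a\in\N(x)$. Fix $x$ and a non-zero $a\in\N(x)$, and put $\mathcal W=\N(x)\cap\ker(\partial_a\Pi)(x)$. Since $\partial_a\Pi$ is symmetric, $\mathcal W^\perp=\N^\perp+\im\partial_a\Pi$. Thus $\Gamma(x,Q,\eta)a=0$ for some $\eta$ if and only if $Qa\in\mathcal W^\perp$.

If $b$ is as in (C3), then $b\in\mathcal W$ and $b^\top Qa=\sum_{a_i\ne0}b_i^\top Q_ia_i>0$ for all $Q\in\Q$. Hence $Qa\notin\mathcal W^\perp$.

Conversely, suppose that the set $\Q a=\{Qa\mid Q\in\Q\}$ does not meet $\mathcal W^\perp$. We have
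\begin{equation}\label{eq:cone}
\Q a=\{\omega\mid a_i^\top\omega_i>0\text{ if }a_i\ne0,\ \ \omega_i=0\text{ if }a_i=0\}.
\end{equation}
Indeed, if $a_i^\top\omega_i>0$, then $\omega_i\omega_i^\top/(a_i^\top\omega_i)+I-a_ia_i^\top/|a_i|^2$ is positive definite and maps $a_i$ to $\omega_i$. So $\Q a$ is convex and relatively open. Lemma~\ref{lem:sep} gives $b\in\mathcal W$ with $b^\top\omega>0$ on $\Q a$. In particular $a^\top b>0$. Letting all blocks of $\omega$ but one tend to zero shows that $b_i^\top\omega_i\ge0$ whenever $a_i^\top\omega_i>0$. For $a_i\ne0$ this forces $b_i\in\R_{\ge0}a_i$.
\end{proof}

Next we find global coordinates on $\C$. We freeze the modulation at the origin and then switch it on gradually, moving the state along $\N$ so that it stays consistent. This is a path argument in the manner of Moser \cite{moser}. It works globally because the motion conserves energy.

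\begin{lem}\label{lem:chart}
Let \textup{(C3)} hold and let $H$ be admissible. There is an embedding $\varphi\colon\R^{n-k}\to\R^n$ with image $\C$ such that $H\circ\varphi$ is the function \eqref{eq:h} and
\begin{equation}\label{eq:transv}
\R^n=\im\varphi'(z)\oplus\N(\varphi(z))\qquad\text{for all }z .
\end{equation}
The function \eqref{eq:h} has the properties stated in Theorem~\textup{\ref{thm:main}(ii)}. For a smooth family of admissible functions $H_\theta$, the map $(z,\theta)\mapsto(\varphi_\theta(z),\theta)$ is an embedding.
\end{lem}

\begin{proof}
For $s\in\R$ put $\Pi^s(x)=\Pi(sx)$. Define $g^s,\Gamma^s,\Delta^s,\C^s$ with $\Pi^s$ in place of $\Pi$. Since $(\partial_a\Pi^s)(x)=s(\partial_a\Pi)(sx)$, each $\Pi^s$ satisfies (C3). By Lemma~\ref{lem:alt}, $\Delta^s(x)$ is invertible for all $s$ and $x$.

\emph{Step 1: the frozen constraint.}
The function $H$ has exactly one minimiser $\varphi_0(z)$ on the affine space $Wz+\N(0)$. It is characterised by $W^\top x=z$ and $\Pi(0)\nabla H(x)=0$. Since $\nabla^2H\succ0$, the implicit function theorem shows that $\varphi_0$ is smooth. Its image is $\C^0$, and $W^\top$ is a left inverse, so it is an embedding.

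The function $h=H\circ\varphi_0$ is smooth, and it is radially unbounded because $|\varphi_0(z)|\ge|z|$. From $\nabla H(\varphi_0)\in\im W$ and $W^\top\varphi_0'=I$ we get $\nabla H(\varphi_0)=W\nabla h$. Differentiating gives
\[
\nabla^2h=\bigl(W^\top(\nabla^2H(\varphi_0))^{-1}W\bigr)^{-1}\succ0 .
\]

\emph{Step 2: switching on the modulation.}
Consider the differential equation
\begin{equation}\label{eq:flow}
\frac{dx}{ds}=-\Delta^s(x)^{-1}\,\Pi^s(x)\,\frac{\partial g^s}{\partial s}(x).
\end{equation}
Its right-hand side $V$ is smooth on $\R\times\R^n$. It lies in $\im\Pi^s(x)$ and satisfies $\Gamma^sV=-\Pi^s\,\partial g^s/\partial s$. As $g^s=\Pi^sg^s$, every solution obeys
\[
\frac{d}{ds}\,\tfrac12|g^s|^2=(g^s)^\top\Bigl(\Gamma^sV+\Pi^s\frac{\partial g^s}{\partial s}\Bigr)=0,
\qquad
\frac{d}{ds}H=(g^s)^\top V .
\]
A solution that lies in $\C^s$ for one value of $s$ therefore does so throughout, and $H$ is constant along it. The level sets of $H$ are compact, so this solution exists for all $s$.

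The flow map $\Phi$ from $s=0$ to $s=1$ is a diffeomorphism between open subsets of $\R^n$. Applying the preceding argument forwards and backwards shows that $\Phi$ maps $\C^0$ onto $\C^1=\C$ and preserves $H$ on $\C^0$. Hence $\varphi=\Phi\circ\varphi_0$ is an embedding with image $\C$, and $H\circ\varphi=h$.

\emph{Step 3: transversality and parameters.}
From $g\circ\varphi=0$ we get $\Gamma\varphi'=0$. Since $\Gamma$ is injective on $\N$, counting dimensions gives \eqref{eq:transv}. For a smooth family, Steps 1 and 2 apply in the variables $(x,\theta)$, with $d\theta/ds=0$. They give an embedding followed by a diffeomorphism between open sets.
\end{proof}

The passage from coordinates to a PHS is the usual elimination of constraint forces, as in \cite{nonholonomic}.

\begin{lem}\label{lem:red}
Let $\varphi$ be an embedding with image $\C$ that satisfies \eqref{eq:transv}. Then $h=H\circ\varphi$ and \eqref{eq:Kred} define an explicit formulation.
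\end{lem}

\begin{proof}
By \eqref{eq:transv}, the matrix $L$ is well defined and smooth, with $LT=I$ and $\ker L=\N$. The vectors $\nabla H(\varphi(z))$ and $L^\top\nabla h(z)$ are both orthogonal to $\N$, and $T^\top$ maps both to $\nabla h(z)$. By \eqref{eq:transv} they are equal. Thus $v=\Lambda^\top(\nabla h,u)$, and $v\perp\hN$ holds for every $u$.

Since $\ker\Lambda=\hN$, the second relation in \eqref{eq:nf} is $\Lambda w=\Lambda Kv$. For $w=(-T\dot z,y)$ this is exactly \eqref{eq:phs}. Finally, $\widetilde K+\widetilde K^\top=\Lambda(K+K^\top)\Lambda^\top\succeq0$.
\end{proof}

Lemmas~\ref{lem:chart} and~\ref{lem:red} prove part (ii). We also record the elimination in the original coordinates, for use in Sections~\ref{sec:obstr} and~\ref{sec:practical}.

\begin{lem}\label{lem:closed}
Let $H$ be admissible and let $\Delta$ be invertible on an open set $U$. Put $\Theta=I-\Delta^{-1}\Gamma$. The PHS
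\begin{equation}\label{eq:closed}
\begin{pmatrix}-\dot x\\ y\end{pmatrix}
=\begin{pmatrix}\Theta&0\\0&I\end{pmatrix}K\begin{pmatrix}\Theta^\top&0\\0&I\end{pmatrix}
\begin{pmatrix}\nabla H\\ u\end{pmatrix}
\end{equation}
on $U$ conserves $|g|^2$ for every input. Its solutions in $\C\cap U$ are exactly the trajectories of the bond graph in $U$.
\end{lem}

\begin{proof}
We have $\Gamma\Theta=0$, $\Theta\N=\{0\}$ and $\im(I-\Theta)\subset\N$. The first identity gives $\frac{d}{dt}|g|^2=2g^\top\Gamma\dot x=0$. The inclusion gives $\Theta^\top\nabla H=\nabla H$ on $\C$, and it shows that \eqref{eq:closed} implies \eqref{eq:nf} there.

Conversely, a trajectory of the bond graph has $g\equiv0$, so $\Gamma\dot x=0$ and $\Theta\dot x=\dot x$. Applying $\blkdiag(\Theta,I)$ to $w-Kv\in\N\times\{0\}$ gives \eqref{eq:closed}.
\end{proof}

\subsection{Obstructions to an explicit formulation}\label{sec:obstr}

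We begin with (C2). The next lemma does not use (C1).

\begin{lem}\label{lem:C2}
Suppose that the rank condition in \textup{(C2)} fails at the minimiser $x^*$ of an admissible $H$. Then there is neither an explicit formulation nor a continuous state-space model.
\end{lem}

\begin{proof}
Choose $(a,\bar u)\in\hN(x^*)$ with $\bar u\ne0$. The constant $(x,u,y)=(x^*,0,0)$ is a trajectory, so in either kind of model $x^*=\varphi(z^*)$ for some $z^*$. By Peano's theorem, the model has a solution through $z^*$ with $u\equiv\bar u$. Then \eqref{eq:nf} gives $(0,\bar u)\perp(a,\bar u)$, a contradiction.
\end{proof}

Every point $x^*$ minimises the quadratic function $\frac12|x-x^*|^2$. This proves part (iii) when (C2) fails.

For (C3), a singular $\Delta$ is not by itself a contradiction, since degenerate equations may still define a manifold. We show that $\det\Delta$ can be made to change sign, and then use a degree argument familiar from bifurcation theory \cite{deimling}.

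\begin{lem}\label{lem:C3}
Let \textup{(C1)} and \textup{(C2)} hold and let \textup{(C3)} fail. Then some quadratic $H$ has no explicit formulation.
\end{lem}

\begin{proof}
\emph{Step 1: a negative determinant.}
By Lemma~\ref{lem:alt} and \eqref{eq:PPP}, $\det\Delta(\bar x,Q_0,\eta)=0$ for some $\bar x$, some $Q_0\in\Q$ and some $\eta\perp\N(\bar x)$. Consider the polynomial
\[
\delta(\tau)=\det\Delta(\bar x,Q_0+\diag\tau,\eta),\qquad\tau\in\R^n .
\]
Each $\tau_j$ multiplies a matrix of rank at most one in $\Delta$. Hence $\delta$ is affine in each variable and therefore harmonic. It vanishes at $0$, and it is positive at $(t,\dots,t)$ for large $t$. By the minimum principle, it takes negative values arbitrarily near $0$.

We can thus choose $Q\in\Q$ with $\det\Delta(\bar x,Q,\eta)<0$. Put $c=\bar x-Q^{-1}\eta$ and $H(x)=\frac12(x-c)^\top Q(x-c)$. Both $c$ and $\bar x$ are consistent. We have $\det\Delta(\bar x)<0$, while $\Delta(c)=\Pi Q\Pi+I-\Pi$ is positive definite.

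\emph{Step 2: slices along a path.}
Suppose that $H$ has an explicit formulation. Then $\C$ is a connected embedded submanifold. No non-zero tangent vector $\varphi'(z)\zeta$ lies in $\N$. Otherwise, by \eqref{eq:nf}, both $\dot z$ and $\dot z+\zeta$ would satisfy \eqref{eq:phs} for the same $z$ and $u$.

Choose a path $x(t)$, $t\in[0,1]$, in $\C$ from $c$ to $\bar x$. Choose continuous matrices $A(t)$ whose columns are an orthonormal basis of $\N(x(t))$, and define
\[
\Psi_t(\lambda)=A(t)^\top g\bigl(x(t)+A(t)\lambda\bigr),\qquad\lambda\in\R^k .
\]
Then $\Psi_t(0)=0$ and $\det\Psi_t'(0)=\det\Delta(x(t))$.

We claim that there is $\varrho>0$ such that $\Psi_t(\lambda)\ne0$ for all $t$ and all $0<|\lambda|\le\varrho$. If not, there are zeros $(t_j,\lambda_j)$ with $t_j\to t$, $0\ne\lambda_j\to0$ and $\lambda_j/|\lambda_j|\to\bar\lambda$. Put $\tilde x_j=x(t_j)+A(t_j)\lambda_j$. The vector $g(\tilde x_j)$ lies in $\N(\tilde x_j)$ and is orthogonal to $\N(x(t_j))$, so
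\[
g(\tilde x_j)=\bigl(\Pi(\tilde x_j)-\Pi(x(t_j))\bigr)g(\tilde x_j).
\]
The difference of the projectors tends to zero. Hence $g(\tilde x_j)=0$ for large $j$. Thus $\tilde x_j$ and $x(t_j)$ are distinct points of the embedded submanifold $\C$ that converge to $x(t)$. Their limiting secant direction $A(t)\bar\lambda$ is tangent to $\C$, non-zero, and in $\N(x(t))$. This is impossible, and the claim follows.

\emph{Step 3: the degree.}
By Lemma~\ref{lem:deg}, $\det\Psi_0'(0)$ and $\det\Psi_1'(0)$ have the same sign. This contradicts Step 1.
\end{proof}

For $\nu=1$ we can disconnect the set of states that trajectories visit.

\begin{lem}\label{lem:island}
Let $\nu=1$, let \textup{(C1)} and \textup{(C2)} hold, and let \textup{(C3)} fail. Then some admissible polynomial $H$ of degree four has no continuous state-space model.
\end{lem}

\begin{proof}
After a translation, there is $a\in\N(0)$ with $\xi=(\partial_a\Pi)(0)a\ne0$. By \eqref{eq:PPP}, $\xi\perp\N(0)$. Put $\tilde a(x)=\Pi(x)a$ and $\omega=\tilde a'(0)^\top\xi$. Then $a^\top\omega=|\xi|^2>0$, so by \eqref{eq:cone} there is $Q\succ0$ with $Qa=\omega$. Let
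\[
H(x)=\kappa_0-\xi^\top x+\tfrac12x^\top Qx+\kappa_1(a^\top x)|x|^2+\kappa_2|x|^4,
\qquad \gamma(x)=\tilde a(x)^\top\nabla H(x).
\]
The function $\gamma$ vanishes on $\C$. The origin is consistent, and $\nabla\gamma(0)=Qa-\omega=0$. The quadratic Taylor term of $\gamma$ at $0$ is
\[
q(x)+\kappa_1\bigl(|a|^2|x|^2+2(a^\top x)^2\bigr),
\]
where $q$ does not depend on $\kappa_0,\kappa_1,\kappa_2$. Choose $\kappa_1>0$ so that this term is positive definite. Since
\[
\nabla^2H(x)\succeq Q+\bigl(4\kappa_2|x|^2-6\kappa_1|a||x|\bigr)I,
\]
we can then choose $\kappa_2$, and after it $\kappa_0$, so that $H$ is admissible.

There is a small closed ball $\mathcal B$ about $0$ with $\gamma>0$ on $\partial\mathcal B$ and $\nabla H\ne0$ on $\mathcal B$. Now add $\frac\varepsilon2|x|^2$ to $H$. For small $\varepsilon>0$ both properties persist, and the origin remains consistent. Moreover, $\Delta(0)$ is replaced by $\Delta(0)+\varepsilon\Pi(0)$, which is invertible for all small $\varepsilon>0$.

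For this $H$, Lemma~\ref{lem:closed} gives a trajectory through $0$. The minimiser of $H$ gives a constant trajectory outside $\mathcal B$. No trajectory meets $\partial\mathcal B$. So the set of visited states is disconnected. In a continuous state-space model, Peano's theorem shows that this set equals $\varphi(\R^m)$, which is connected.
\end{proof}

This completes part (iii).

\subsection{Necessary and sufficient conditions}\label{sec:exact}

Statement (b) implies (a) by Lemmas~\ref{lem:chart} and~\ref{lem:red}, since \eqref{eq:Kred} is smooth in $(z,\theta)$. For the converse we must recover (C1). The argument uses the fact that a submanifold of a vector bundle which is invariant under scaling is a subbundle; compare \cite{grabowski}. We prove the case that we need.

\begin{lem}\label{lem:C1}
Suppose that the family $H_c(x)=\frac12|x-c|^2$, $c\in\R^n$, has a smooth family of explicit formulations. Then \textup{(C1)} and \textup{(C2)} hold.
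\end{lem}

\begin{proof}
Condition (C2) follows from Lemma~\ref{lem:C2}. Hence $x$ is consistent for $H_c$ exactly when $x-c\perp\N(x)$. The map $\iota(z,c)=(\varphi_c(z),\varphi_c(z)-c)$ is therefore an embedding with image
\[
\mathcal E=\{(x,\eta)\mid\eta\perp\N(x)\}.
\]
The projection $\mathcal E\to\R^n$, $(x,\eta)\mapsto x$, has the smooth section $x\mapsto(x,0)$. It is thus a submersion at each point $(x,0)$. The kernel of its differential there is the tangent space of the fibre, namely $\{0\}\times\N(x)^\perp$. Consequently, the tangent space of $\mathcal E$ at $(x,0)$ is $\R^n\times\N(x)^\perp$. Tangent spaces of a smooth submanifold vary smoothly, so $\Pi$ is smooth.

Now fix $(\eta,u)\in\R^{n+p}$. The point $(z,c)=\iota^{-1}(x,(I-\Pi(x))\eta)$ depends smoothly on $x$. So does $w=(-\varphi_c'(z)\dot z,y)$, where $\dot z$ and $y$ are given by the PHS for $H_c$ at $(z,u)$. By \eqref{eq:nf}, $K(x)(\eta,u)$ is the orthogonal projection of $w$ onto $\hN(x)^\perp$. Hence $K$ is smooth.
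\end{proof}

Thus (a) implies (C1) and (C2). Applied to constant families, it also implies (C3), by Lemma~\ref{lem:C3}. The last assertion of part (iv) follows from parts (ii) and (iii). The proof of Theorem~\ref{thm:main} is complete.

\begin{rem}
Smooth dependence on parameters is needed for the necessity of (C1). Consider the gyrator structure $\nabla H(x)=x\times\dot x$ in $\R^3$. Here $\N(x)=\R x$ for $x\ne0$ and $\N(0)=\R^3$, so (C1) fails. Let $H$ be admissible. If $\nabla H(0)=0$, then $\C=\{0\}$, and there is a formulation with $m=0$. Otherwise $0\notin\C$, and $\C$ consists of one point on each ray along which $H$ initially decreases. It is then a smooth radial graph over an open hemisphere, and the proof of Lemma~\ref{lem:red} applies. So every admissible $H$ has an explicit formulation, but its dimension jumps between $0$ and $2$.
\end{rem}

\section{Main practical result}\label{sec:practical}

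Under (C1)--(C3), Lemma~\ref{lem:alt} allows $U=\R^n$ in Lemma~\ref{lem:closed}. Equation \eqref{eq:closed} is then a globally defined PHS, obtained by differentiation and matrix algebra alone. It reproduces the bond graph from every consistent initial state. The integration of \eqref{eq:flow} is needed only to remove the $k$ redundant coordinates.

\begin{algo}\label{algo}
The input is a bond graph satisfying Assumption~\ref{ass} and an admissible $H$.
\begin{enumerate}
\item Form $X,Y,Z$, and compute $\hN$ and $K$ from \eqref{eq:K}.
\item If (C2) fails, report that an input is constrained, and stop.
\item If (C1) fails, report that the family $\frac12|x-c|^2$ has no smooth family of explicit formulations, and stop.
\item If $k=0$, return \eqref{eq:phs} with $z=x$, $h=H$ and $\widetilde K=K$.
\item If (C3) fails, report that some quadratic storage function has no explicit formulation, and stop.
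\item Compute $\Gamma,\Delta,\Theta$ and form the model \eqref{eq:closed}.
\item For a model on $\R^{n-k}$, compute the minimiser in \eqref{eq:h} and integrate \eqref{eq:flow} from it over $[0,1]$ to obtain $\varphi(z)$. Then evaluate \eqref{eq:Kred} and \eqref{eq:split}.
\end{enumerate}
\end{algo}

No causality has to be assigned to resistors or storages. As in \cite{source}, the tests must hold for all $x$. For $\nu=1$, the test in step~5 is the identity $(\partial_{\Pi(x)a}\Pi)(x)\,\Pi(x)a=0$. It is quadratic in $a\in\R^n$, so it amounts to finitely many identities in $x$.

\section{Academic example}\label{sec:example}

A flow source $u$ feeds a 0-junction with effort $y$. The junction is connected to a resistor of conductance $d\ge0$ and to a scalar storage $x_3$. It is also connected to scalar storages $x_1$ and $x_2$ through transformers with ratios $\alpha x_2$ and $\beta x_1$, respectively. With $\mu(x)=(\alpha x_2,\beta x_1,1)$, the equations are
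\[
\nabla H(x)=\mu(x)\,y,\qquad \mu(x)^\top\dot x=u-d\,y .
\]
Putting $\tilde\mu=\mu/|\mu|^2$, we find
\[
\hN=\mu^\perp\times\{0\},\qquad K=\begin{pmatrix}d\,\tilde\mu\tilde\mu^\top&-\tilde\mu\\ \tilde\mu^\top&0\end{pmatrix}.
\]
Conditions (C1) and (C2) hold, with $k=2$. For all $\alpha$ and $\beta$, the necessary condition of \cite{source} therefore holds and its sufficient condition fails.

For $a,b\in\N(x)$, the equation $(\partial_a\Pi)b=0$ reads
\begin{equation}\label{eq:ex}
\alpha a_2b_1+\beta a_1b_2=0 .
\end{equation}
If the storages may be coupled ($\nu=1$), we must take $b$ proportional to $a$. So (C3) holds exactly when $\alpha+\beta=0$.

For three separate storages ($\nu=3$), (C3) holds exactly when $\alpha\beta(\alpha+\beta)=0$. If $\alpha+\beta=0$, take $b=a$. If $\alpha=0$, take $b=a$ when $a_1=0$ and $b=(a_1,0,0)$ otherwise. The case $\beta=0$ is symmetric.

Now let $\alpha\beta(\alpha+\beta)\ne0$. Choose $x$ with $x_1x_2\ne0$, and parametrise $a\in\N(x)$ by $\sigma_i=\mu_ia_i$, $i=1,2$. For $\sigma_1\sigma_2\ne0$, the solutions $b\in\N(x)$ of \eqref{eq:ex} are the multiples of $(\beta a_1,-\alpha a_2,\alpha\sigma_2-\beta\sigma_1)$. For this vector,
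\[
a_1b_1=\beta a_1^2,\qquad a_3b_3=(\sigma_1+\sigma_2)(\beta\sigma_1-\alpha\sigma_2).
\]
The last form is indefinite, so these two products have opposite signs for a suitable $a$. Hence (C3) fails.

For $\alpha=\beta=1$ and $H=\frac12|x|^2$, the failure can be seen directly. The set $\C$ is the union of the $x_3$-axis and the lines $(t,t,1)$ and $(t,-t,-1)$, which is not a manifold.

Finally, let $\alpha=1$, $\beta=-1$ and $H=\frac12|x-(1,0,0)|^2$. Then $\C$ is the curve
\[
x=\Bigl(\frac1{1+y^2},\,\frac{-y}{1+y^2},\,y\Bigr),\qquad y\in\R .
\]
With $W=(0,0,1)$, formula \eqref{eq:h} gives $h(z)=\frac12z^2$. The flow \eqref{eq:flow} preserves the energy. It also preserves the sign of $x_3$, because on each $\C^s$ this coordinate vanishes only where $H$ does. Therefore $z=y\sqrt{(2+y^2)/(1+y^2)}$. Solving for $y$ and using \eqref{eq:Kred} yields the global PHS
\[
\dot z=-d\,G(z)^2z+G(z)u,\qquad y=G(z)z,\qquad
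G(z)=\Biggl(\frac{z^2+\sqrt{z^4+4}}{z^2+2+\sqrt{z^4+4}}\Biggr)^{1/2}.
\]

\section{Conclusion}\label{sec:conclusion}

For multi-bond graphs with linear resistors, conditions (C1)--(C3) are necessary and sufficient for explicit port-Hamiltonian formulations to exist for all admissible storage functions, smoothly in their parameters. The formulations are global, and their Hamiltonian is that of the bond graph with frozen modulation. The criterion concerns the whole class of admissible storage functions, so a modulated bond graph that violates it may still have a formulation for a particular one. Resistors that are nonlinear in their port variables are not covered.

\begin{thebibliography}{99}

\bibitem{source}
M.~Pfeifer, S.~Caspart, S.~Pfeiffer, C.~Muller, S.~Krebs, S.~Hohmann, Automated generation of explicit port-Hamiltonian models from multi-bond graphs, arXiv:1909.02848 (2019).

\bibitem{golo}
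G.~Golo, A.~van der Schaft, P.~Breedveld, B.~Maschke, Hamiltonian formulation of bond graphs, in: Nonlinear and Hybrid Systems in Automotive Control, Springer, 2003, pp.~351--372.

\bibitem{donaire}
A.~Donaire, S.~Junco, Derivation of input-state-output port-Hamiltonian systems from bond graphs, Simulation Modelling Practice and Theory 17 (2009) 137--151.

\bibitem{dependent}
M.~Pfeifer, S.~Caspart, C.~Muller, S.~Pfeiffer, S.~Krebs, S.~Hohmann, Explicit port-Hamiltonian formulation of bond graphs with dependent storages, IFAC-PapersOnLine 53~(2) (2020).

\bibitem{thesis}
M.~Pfeifer, Automated Model Generation and Observer Design for Interconnected Systems: A Port-Hamiltonian Approach, KIT Scientific Publishing, 2022.

\bibitem{guiver}
C.~Guiver, Hypergraphs for system dynamics, Part I: duality, state-space realisations, and transducers, arXiv:2612.45698 (2026).

\bibitem{camlibel}
M.~K. Camlibel, A.~van der Schaft, Port-Hamiltonian systems and monotonicity, arXiv:2206.09139 (2022).

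\bibitem{revisited}
A.~van der Schaft, V.~Mehrmann, Linear port-Hamiltonian DAE systems revisited, arXiv:2211.06676 (2022).

\bibitem{mvds}
V.~Mehrmann, A.~van der Schaft, Nonlinear differential-algebraic systems with dissipative port-Hamiltonian structure, arXiv:2610.11455 (2026).

\bibitem{dalsmo}
M.~Dalsmo, A.~van der Schaft, On representations and integrability of mathematical structures in energy-conserving physical systems, SIAM Journal on Control and Optimization 37 (1998) 54--91.

\bibitem{nonholonomic}
A.~van der Schaft, B.~Maschke, On the Hamiltonian formulation of nonholonomic mechanical systems, Reports on Mathematical Physics 34 (1994) 225--233.

\bibitem{overview}
A.~van der Schaft, D.~Jeltsema, Port-Hamiltonian systems theory: An introductory overview, Foundations and Trends in Systems and Control 1 (2014) 173--378.

\bibitem{lewis}
A.~D. Lewis, Affine connections and distributions with applications to nonholonomic mechanics, Reports on Mathematical Physics 42 (1998) 135--164.

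\bibitem{moser}
J.~Moser, On the volume elements on a manifold, Transactions of the American Mathematical Society 120 (1965) 286--294.

\bibitem{deimling}
K.~Deimling, Nonlinear Functional Analysis, Springer, 1985.

\bibitem{grabowski}
J.~Grabowski, M.~Rotkiewicz, Higher vector bundles and multi-graded symplectic manifolds, Journal of Geometry and Physics 59 (2009) 1285--1305.

\bibitem{rockafellar}
R.~T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\end{thebibliography}

\appendix
\section{Separation and degree}\label{app}

The first statement is the case of a linear subspace in \cite[Theorem~11.2]{rockafellar}.

\begin{lem}\label{lem:sep}
Let a non-empty, relatively open convex subset of $\R^n$ be disjoint from a linear subspace $\mathcal V$. Then there is $b\in\mathcal V^\perp$ with $b^\top\omega>0$ for every $\omega$ in that subset.
\end{lem}

The second is the homotopy invariance of the Brouwer degree, combined with its value at a regular zero \cite[Chapter~1]{deimling}.

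\begin{lem}\label{lem:deg}
Let $\Psi_t\colon\R^k\to\R^k$, $t\in[0,1]$, be smooth maps that are jointly continuous in $(t,\lambda)$. Suppose that, for some $\varrho>0$, the origin is the only zero of each $\Psi_t$ in the ball $|\lambda|\le\varrho$. If $\Psi_0'(0)$ and $\Psi_1'(0)$ are invertible, then their determinants have the same sign.
\end{lem}

\end{document}
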